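# Multilinear compressive sensing without the null space property: Hölder stability on polyhedral models and its worst-case order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deep structured linear networks with $K$ layers and $S\ge2$ parameters per layer. The parameters belong to a polyhedral model: for instance, they are unconstrained, sparse or non-negative. Malgouyres and Landsberg proved that the parameter error is linear in the reconstruction error $\eta$ exactly when their deep-Null Space Property holds. We determine what happens without this property.

Identifiability alone gives an error $O(\eta^{1/\alpha})$ with $\alpha\le(4K)^{2K(S-1)}$. Our main result is that this bound is sharp up to the constant $4$: some identifiable networks require $\alpha\ge(K/6)^{2K(S-1)}$. We prove this for non-negative parameters when $K\ge4$, and for unconstrained parameters when $K$ is large in terms of $S$. The widths of these networks are not restricted.

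We also strengthen the necessary condition of stability. Any order $\alpha<2$ forces the deep-Null Space Property, and so does any $\alpha<3$ for unconstrained parameters. Both thresholds are attained.

**Key words.** Stable recovery, identifiability, deep linear networks, tensorial lifting, Łojasiewicz exponent.

## 1. Introduction

### 1.1. The aim of the paper

The parameters of a network can be interpreted only if nearly equal outputs come from nearly equal parameters. For deep structured linear networks, the main theorem of Malgouyres and Landsberg [13] characterizes the linear form of this property by a condition called the deep-Null Space Property (deep-NSP). When the condition fails, that theorem gives no error bound, even if the network determines its parameters uniquely.

We replace the deep-NSP by identifiability, which is the weakest possible hypothesis, and find the resulting worst-case rate.

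**Informal theorem 1.1. Stability under identifiability.** *Assume that a network $f_{\mathbf h}$ is identifiable on a polyhedral model. Then there is a smallest $\alpha\ge1$ such that, for normalized parameters and small errors,*
$$d([\overline{\mathbf h}],[\mathbf h^*])\le C\big(\|f_{\overline{\mathbf h}}-X\|+\|f_{\mathbf h^*}-X\|\big)^{1/\alpha}.$$
*If the deep-NSP holds, then $\alpha=1$. Otherwise $\alpha\ge2$, and $\alpha\ge3$ for unconstrained parameters. For $K\ge4$, the supremum of $\alpha$ over all such networks and models lies between*
$$(K/6)^{2K(S-1)}\qquad\text{and}\qquad(4K)^{2K(S-1)}.$$
*The same bounds hold for the unconstrained model alone when $K\ge K_0(S)$.*

### 1.2. The considered deep networks

A deep structured linear network is given by linear maps $M_k:\mathbb R^S\to\mathbb R^{m_k\times m_{k+1}}$, for $k=1,\dots,K$. Its action is
$$f_{\mathbf h}=M_1(\mathbf h_1)\cdots M_K(\mathbf h_K).$$
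Input samples can be absorbed in $M_K$. As in [13], the widths $m_k$ are arbitrary.

### 1.3. Bibliography

**1.3.1. Multilinear inverse problems.** The framework and the linear stability theorem are those of [13]. For unconstrained bilinear problems, Kech and Krahmer [10] observe that injectivity implies linear stability, because the matrices of rank at most two form a closed set. The corresponding set of tensors is not closed when $K\ge3$ [5].

Josz and Ouyang [9] and Elhishi, Roux and d'Aspremont [6] compute Kurdyka–Łojasiewicz exponents for factorization losses. Their results concern the growth of a loss near its minimizers, rather than the uniform inverse estimate studied here.

**1.3.2. Łojasiewicz inequalities.** That uniqueness implies some Hölder estimate is a classical consequence of the Łojasiewicz inequality [3]. Cârstea [4] gives a general, non-effective version for analytic inverse problems. Effective exponents are due to Gwoździewicz [7] and Kollár [11] for isolated zeros, and to Kurdyka and Spodzieja [12] and Basu and Mohammad-Nezhad [1] for general zero sets.

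With $n=K(S-1)$, Theorem 1 of [1] gives the order $(16K)^{4n+16}$ in our setting. In the unconstrained case, [12] leads to an order of the form $(CK)^{2n}$. Our upper bound uses the classical polar curve method, and we claim no novelty for that method. The main contribution is the matching lower bound.

The standard example of a large exponent is the chain $x_{i+1}=x_i^r$ in $n$ variables, which gives $r^n$ [1, Example 1]. It does not apply here, since a network is linear in each layer and cannot directly compute a power. We must also reach the exponent $2n$ instead of $n$, while keeping the network globally identifiable. Section 5 treats these three difficulties in turn. Its first step is related to the known fact that products of distinct generic linear forms span all forms of small degree; see [2].

### 1.4. Organization of the paper

Sections 2 and 3 fix the notation and translate stability into an inequality on tensors.

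- Section 4 proves that identifiability suffices for Hölder stability (Theorem 4.2) and strengthens the necessary condition of [13] (Theorem 4.3).
- Section 5 constructs identifiable networks of nearly maximal order (Theorem 5.1 and Corollary 5.2).
- Section 6 applies the results to a constrained convolutional network that violates the deep-NSP.

## 2. Notation and summary of the hypotheses

Let $K\ge1$, $S\ge2$ and $s=S-1$. The canonical basis of $\mathbb R^S$ is $e_0,\dots,e_s$, and $\|\cdot\|$ is the Euclidean norm. The Segre embedding is $P(\mathbf h)=\mathbf h_1\otimes\cdots\otimes\mathbf h_K$.

Let $\mathbb R_*^{K\times S}$ be the set of parameters with no zero layer. The class $[\mathbf h]$ consists of the $(\lambda_k\mathbf h_k)_k$ with $\prod_k\lambda_k=1$. We use the metric $d=d_2$ of [13]: $d([\mathbf h],[\mathbf g])$ is the infimum of $\|\mathbf h'-\mathbf g'\|$ over representatives for which $\|\mathbf h'_k\|_\infty$ and $\|\mathbf g'_k\|_\infty$ do not depend on $k$.

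A model $\mathcal M\subset\mathbb R^{K\times S}$ is *polyhedral* if it is a finite union of pieces $\mathcal C_1\times\dots\times\mathcal C_K$, where each $\mathcal C_k$ is a non-zero convex polyhedral cone. We set
$$n(\mathcal M)=\max_{\text{pieces}}\ \sum_{k}(\dim\mathcal C_k-1)\le K(S-1).$$
All models below are polyhedral. The network is *identifiable* on $\mathcal M$ if, for $\mathbf h,\mathbf g\in\mathcal M$, the equality $f_{\mathbf h}=f_{\mathbf g}$ implies $P(\mathbf h)=P(\mathbf g)$.

**Definition 2.1. Stability of order $\alpha$.** Let $\alpha\ge1$. The network is *stable of order $\alpha$* on $\mathcal M$ if there are $C,c>0$ with the following property. For every $X$ and all $\overline{\mathbf h},\mathbf h^*\in\mathcal M\cap\mathbb R_*^{K\times S}$ such that
$$\|f_{\overline{\mathbf h}}-X\|\le\delta,\qquad\|f_{\mathbf h^*}-X\|\le\eta,\qquad\delta+\eta\le c\|P(\overline{\mathbf h})\|_\infty,$$
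we have
$$d([\mathbf h^*],[\overline{\mathbf h}])\le C\,\|P(\overline{\mathbf h})\|_\infty^{\frac1K-\frac1\alpha}(\delta+\eta)^{\frac1\alpha}.\tag{2.1}$$

Order $1$ is the stability studied in [13]. Unless stated otherwise, constants may depend on the network and the model.

## 3. Facts on the Segre embedding and the tensorial lifting

We use three results of [13]. First, there is a unique linear map $\mathcal A$, the *lifting operator*, such that $f_{\mathbf h}=\mathcal AP(\mathbf h)$. Next, for $\mathbf h,\mathbf g\in\mathbb R_*^{K\times S}$ and $\mu=\max(\|P(\mathbf h)\|_\infty,\|P(\mathbf g)\|_\infty)$,
$$\|P(\mathbf h)-P(\mathbf g)\|\le S^{\frac{K-1}2}\sqrt K\,\mu^{1-\frac1K}\,d([\mathbf h],[\mathbf g]).\tag{3.1}$$
Finally, if $\|P(\mathbf h)-P(\mathbf g)\|_\infty\le\mu/2$, then
$$d([\mathbf h],[\mathbf g])\le7\sqrt{KS}\,\mu^{\frac1K-1}\|P(\mathbf h)-P(\mathbf g)\|.\tag{3.2}$$

Every linear map $\mathcal A:\mathbb R^{S^K}\to\mathbb R^m$ is a lifting operator. Indeed, view $h$ as a column and take $M_1(h)=\mathcal A(h\otimes I_{S^{K-1}})$ and $M_k(h)=h\otimes I_{S^{K-k}}$ for $k\ge2$. We therefore construct networks by specifying $\mathcal A$.

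The *deep-NSP* requires constants $\gamma,\rho>0$ such that $\|\Delta\|\le\gamma\operatorname{dist}(\Delta,\operatorname{Ker}\mathcal A)$ for every $\Delta\in P(\mathcal M)-P(\mathcal M)$ with $\|\mathcal A\Delta\|\le\rho$.

**Proposition 3.1. Lifted form of stability.** *The network is stable of order $\alpha$ if and only if there is $C$ such that*
$$\|T-T'\|^\alpha\le C\max(\|T\|,\|T'\|)^{\alpha-1}\|\mathcal A(T-T')\|\qquad\text{for all }T,T'\in P(\mathcal M).\tag{3.3}$$
*For $\alpha=1$, this is equivalent to the deep-NSP.*

*Proof.* Both (2.1) and (3.3) are homogeneous.

Assume (3.3), and normalize $\|P(\overline{\mathbf h})\|_\infty=1$. Taking $T'=0$ gives $\|T\|\le C\|\mathcal AT\|$, so $P(\mathbf h^*)$ is uniformly bounded when $\delta+\eta\le1$. Hence
$$\|P(\mathbf h^*)-P(\overline{\mathbf h})\|=O\big((\delta+\eta)^{1/\alpha}\big).$$
For small $c$, (3.2) applies and gives (2.1).

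Conversely, assume (2.1). Let $\|T\|_\infty=1\ge\|T'\|_\infty>0$, and take $X=\mathcal AT$, $\delta=0$ and $\eta=\|\mathcal A(T-T')\|$. If $\eta\le c$, then (3.1) gives $\|T-T'\|=O(\eta^{1/\alpha})$. If $\eta>c$, the same estimate holds because $T-T'$ is bounded. The case $T'=0$ follows by continuity.

Finally, $P(\mathcal M)-P(\mathcal M)$ is a cone, so the restriction involving $\rho$ can be dropped. The seminorms $\|\mathcal A\Delta\|$ and $\operatorname{dist}(\Delta,\operatorname{Ker}\mathcal A)$ are equivalent, which proves the last statement. ∎

Our lower bounds use the following consequence of (3.3). If the network is stable of order $\alpha$ and $T^\pm(t)\in P(\mathcal M)$ stay bounded as $t\downarrow0$, then
$$\|T^+-T^-\|\ge ct\quad\text{and}\quad\|\mathcal A(T^+-T^-)\|=O(t^\beta)\qquad\Longrightarrow\qquad\alpha\ge\beta.\tag{3.4}$$

## 4. Stable recovery

### 4.1. Sufficient condition

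We need two standard facts.

- A positive semialgebraic function on an interval $(0,r_0)$ is asymptotic at $0$ to $cr^\beta$, with $c>0$ and $\beta\in\mathbb Q$ [3].
- Define the degree of a complex affine algebraic set as the sum of the degrees of its irreducible components. Then $\deg(Y\cap Z)\le\deg Y\deg Z$ (the Bézout inequality [8]).

**Lemma 4.1.** *Let $\Pi$ be a compact convex polytope of dimension at most $N$. Let $f,g$ be polynomials of degree at most $D\ge2$, non-negative on $\Pi$, such that $f=0$ implies $g=0$ on $\Pi$. Then there is a smallest $\alpha\ge1$ for which $g^\alpha\le Cf$ holds on $\Pi$ with some $C$. It is rational and at most $D^{N+1}$.*

*Proof.* If $g$ vanishes nowhere or everywhere on $\Pi$, then $\alpha=1$. Otherwise, for small $r>0$, set
$$\phi(r)=\min\{f(x):x\in\Pi,\ g(x)=r\}.$$
This function is positive, bounded and semialgebraic, so $\phi(r)\sim cr^\beta$ for a rational $\beta\ge0$. Moreover, $f$ is bounded away from zero on each set $\Pi\cap\{g\ge r_0\}$ with $r_0>0$. The smallest exponent is therefore $\max(1,\beta)$.

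A minimizer defining $\phi(r)$ lies in the relative interior of a face of $\Pi$. The restriction of $g$ to the affine hull of a face has finitely many critical values. Thus, for small $r$, the face has a dimension $e\ge1$ and the minimizer satisfies
$$\nabla f(x)=\lambda\nabla g(x)$$
in affine coordinates on that face. These $e$ equations define an algebraic subset of $\mathbb C^{e+1}$ of degree at most $D^N$. There are finitely many faces and components. Hence, for some irreducible component $Y$, the image $(g,f)(Y)$ contains $(r,\phi(r))$ for a sequence $r\to0$.

On $Y$ we have $df=\lambda\,dg$, so the closure of this image is a plane curve. The preimage of a generic line has at most $D\deg Y$ components in $Y$, and each of them is mapped to a single point. The curve therefore has an equation $R=0$ of degree at most $D^{N+1}$.

Since $R(r,\phi(r))=0$ along the sequence, two distinct monomials of $R$ have the same order in $r$. That is, $i+\beta j=i'+\beta j'$ with $j\ne j'$. Hence $\beta\le|i-i'|\le D^{N+1}$. ∎

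**Theorem 4.2. Sufficient condition for stability.** *A network is stable of some order on a polyhedral model $\mathcal M$ if and only if it is identifiable on $\mathcal M$. In that case it has a smallest order $\alpha(\mathcal A,\mathcal M)$. This order is rational, equals $1$ exactly when the deep-NSP holds, and satisfies*
$$\alpha(\mathcal A,\mathcal M)\le(2K)^{2n(\mathcal M)+2}.$$

*Proof.* Inequality (3.3) implies identifiability. Conversely, assume identifiability. It suffices to study (3.3) when $\|T\|_\infty=1\ge\|T'\|_\infty$.

After positive rescalings of the layers, we can write $T=P(\mathbf h)$ and $T'=P(\mathbf h')$ with $\mathbf h,\mathbf h'\in\mathcal M$, where $\mathbf h'_1\in[-1,1]^S$ and each of the other $2K-1$ layers lies on a facet of this cube. For each choice of pieces and facets, $(\mathbf h,\mathbf h')$ ranges over a polytope of dimension at most $2n(\mathcal M)+1$. On each of these finitely many polytopes, apply Lemma 4.1 with $D=2K$ to
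$$f=\|\mathcal A(P(\mathbf h)-P(\mathbf h'))\|^2,\qquad g=\|P(\mathbf h)-P(\mathbf h')\|^2.$$
Take the largest resulting exponent and apply Proposition 3.1. ∎

### 4.2. Necessary condition

In [13], the deep-NSP is deduced from linear stability. A weaker hypothesis suffices.

**Theorem 4.3. Necessary condition for stability.**

1. *On a polyhedral model, stability of some order $\alpha<2$ implies the deep-NSP.*
2. *On $\mathbb R^{K\times S}$, stability of some order $\alpha<3$ implies the deep-NSP.*

*Proof.* Assume that the network is identifiable and that the deep-NSP fails. There are $T_j\ne T_j'$ in $P(\mathcal M)$ with
$$\|T_j\|=1\ge\|T_j'\|,\qquad\|\mathcal A(T_j-T_j')\|=o(\|T_j-T_j'\|).$$
Write $T_j=P(\mathbf h^j)$ and $T'_j=P(\mathbf g^j)$, with layers $2,\dots,K$ of unit norm. After extraction, each sequence stays in one piece, $\mathbf h^j\to\mathbf h$ and $\mathbf g^j\to\mathbf g$.

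By identifiability, $P(\mathbf g)=P(\mathbf h)\ne0$. The layers of $\mathbf g$ and $\mathbf h$ thus differ by signs whose product is $1$. Applying these signs to the second piece does not change its image under $P$, so we may assume $\mathbf g=\mathbf h$. After positive rescalings tending to $1$, both sequences lie in
$$E=\{\mathbf x:\langle\mathbf x_k,\mathbf h_k\rangle=1\text{ for }k\ge2\}.$$
Let $\Pi,\Pi'$ be the intersections of the two pieces with $E$.

Let $\mathbf w$ be a limit point of $(\mathbf h^j-\mathbf g^j)/\|\mathbf h^j-\mathbf g^j\|$. Then $\mathcal A\,DP(\mathbf h)\mathbf w=0$. Also $DP(\mathbf h)\mathbf w\ne0$, since its $K$ terms $\mathbf h_1\otimes\cdots\otimes\mathbf w_k\otimes\cdots\otimes\mathbf h_K$ are orthogonal.

The cone $\mathbb R_+(\Pi-\mathbf h)-\mathbb R_+(\Pi'-\mathbf h)$ is polyhedral, hence closed, and so it contains $\mathbf w$. Thus $\mathbf w=\mathbf v-\mathbf v'$, with $\mathbf h+t\mathbf v\in\Pi$ and $\mathbf h+t\mathbf v'\in\Pi'$ for small $t>0$. We have
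$$P(\mathbf h+t\mathbf v)-P(\mathbf h+t\mathbf v')=t\,DP(\mathbf h)\mathbf w+O(t^2),$$
and (3.4) gives $\alpha\ge2$.

On $\mathbb R^{K\times S}$ we can choose $\mathbf v=-\mathbf v'=\mathbf w/2$. The left side is then odd in $t$, so the remainder is $O(t^3)$ and $\alpha\ge3$. ∎

When $K\le2$, this last remainder vanishes, which contradicts identifiability. We recover the fact that identifiable unconstrained bilinear problems have order $1$ [10].

The threshold $2$ is attained in Section 6. For the threshold $3$, we use the standard tensor of rank three and border rank two [5].

**Proposition 4.4. Sharpness of the threshold.** *For all $K\ge3$ and $S\ge2$, some network identifiable on $\mathbb R^{K\times S}$ has smallest order $3$.*

*Proof.* Let $\mathcal A$ be the orthogonal projection onto $W^\perp$, where
$$W=(e_1\otimes e_0\otimes e_0+e_0\otimes e_1\otimes e_0+e_0\otimes e_0\otimes e_1)\otimes e_0^{\otimes(K-3)}.$$
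Let $T,T'$ have rank and norm at most $1$. Write $T'-T=\lambda W+E$ with $E=\mathcal A(T'-T)$. Omitting trailing zero indices, set $(a_1,a_2,a_3)=(T_{100},T_{010},T_{001})$.

We have $a_1a_2=T_{000}T_{110}$, two similar identities, and $a_1a_2a_3=T_{000}^2T_{111}$. The same identities hold for $T'$. Their right sides involve only entries at which $W$ vanishes. Subtracting, and setting $c_k=a_k+\lambda/2$, gives
$$\lambda(c_k+c_l)=O(\|E\|)\quad(k\ne l),\qquad\lambda(c_1c_2+c_1c_3+c_2c_3)+\lambda^3/4=O(\|E\|).$$
The first three relations give $\lambda c_k=O(\|E\|)$. The last one then gives $\lambda^3=O(\|E\|)$, so (3.3) holds with $\alpha=3$.

Applying (3.4) to $T^\pm=(e_0\pm te_1)^{\otimes3}\otimes e_0^{\otimes(K-3)}$ excludes smaller orders. ∎

## 5. Sharpness of the bound

### 5.1. Statement

Let $\alpha_+(K,S)$ be the supremum of the smallest orders of the networks identifiable on $\mathbb R_+^{K\times S}$. Define $\alpha_{\mathbb R}(K,S)$ in the same way for $\mathbb R^{K\times S}$.

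**Theorem 5.1. Identifiable networks of large order.** *Let $S\ge2$.*

1. *If $K\ge4$, then $\alpha_+(K,S)>\big((K-2)!\big)^{2(S-1)}$.*
2. *If $K'=K-2^{S+3}\lceil\log_2K\rceil\ge4$, then $\alpha_{\mathbb R}(K,S)>\big((K'-2)!\big)^{2(S-1)}$.*
3. *If $K\ge3$, then $\alpha_{\mathbb R}(K,S)\ge\max(2,\lfloor K/3\rfloor!)^{S-1}$.*

**Corollary 5.2. Worst-case order.** *For $K\ge4$ and $S\ge2$,*
$$(K/6)^{2K(S-1)}\le\alpha_+(K,S)\le(4K)^{2K(S-1)}.$$
*The same inequalities hold for $\alpha_{\mathbb R}(K,S)$ when $K\ge K_0(S)$. For all $K\ge3$ and $S\ge2$, we have $\log\alpha_{\mathbb R}(K,S)=\Theta(KS\log K)$, with absolute constants.*

*Proof.* The upper bounds follow from Theorem 4.2 and $2K\le2^{K(S-1)}$. If $K^j\le2^K$, then
$$(K-j)!\ge K!/K^j\ge\big(K/(2e)\big)^K\ge(K/6)^K.$$
Take $j=2$ in item 1. In item 2, take $j=K-K'+2$, which is $O(\log K)$ for fixed $S$. The last assertion follows from item 3. ∎

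When $S$ is large compared with $\log K$, we do not determine the leading constant of $\log\alpha_{\mathbb R}$.

To prove Theorem 5.1, we use affine coordinates $\xi=(\xi_1,\dots,\xi_K)\in(\mathbb R^s)^K$ and set
$$\widehat P(\xi)=(1,\xi_1)\otimes\cdots\otimes(1,\xi_K).$$
A map $F$ is *multi-affine* if it is affine in each $\xi_k$. It then has a unique *homogenization*: the linear map $\widehat F$ such that $F=\widehat F\circ\widehat P$.

### 5.2. Multi-affine substitutes for powers

**Lemma 5.3.** *Let $b\ge1$, $N=bs$ and $D=(b!)^s$. There are linear coordinates $x_1,\dots,x_N$ on $(\mathbb R^s)^b$, multi-affine polynomials $Q_1,\dots,Q_N$, and positive integers $r_1,\dots,r_N$ with product $D$, such that the following holds with $\mu_i=r_1\cdots r_{i-1}$.*

1. *$Q_i-x_i^{r_i}$ belongs to the ideal generated by $x_{i+1},\dots,x_N$.*
2. *There is an arc $x=\psi(t)$, analytic near $0$, such that*
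$$\psi_1=t,\qquad\psi_{i+1}=Q_i(\psi)\ \ (i<N),\qquad\psi_i=t^{\mu_i}(1+O(t)),\qquad Q_N(\psi)=O(t^D).$$
3. *For small $t>0$, all the original entries $\xi_{k,j}$ are positive along this arc, and $\xi_{k,1}\sim t$.*

*Proof.* Fix $j\in\{1,\dots,s\}$ and write $z_k=\xi_{k,j}$. Set
$$\sigma_k=\prod_{l\le b,\ l\ne k}(k-l)^{-1},\qquad w_m=\sum_{k=1}^b\sigma_kk^mz_k\quad(m\ge0).$$
By the Vandermonde formula, $w_0,\dots,w_{b-1}$ are coordinates on $\mathbb R^b$. For $1\le r\le b$, the Cauchy–Binet formula gives the classical identity
$$H_r:=\det(w_{p+q})_{0\le p,q<r}=\sum_{|J|=r}\ \prod_{\substack{k,l\in J\\k<l}}(k-l)^2\prod_{k\in J}\sigma_kz_k.$$
Thus $H_r$ is multi-affine and homogeneous of degree $r$. When $w_0=\dots=w_{r-2}=0$, the matrix is anti-triangular and $H_r=(-1)^{r(r-1)/2}w_{r-1}^r$.

List the coordinates in the order $w_{b-1},\dots,w_0$, first for $j=1$, then for $j=2$, and so on. If the $i$th coordinate is $w_{r-1}$, set $r_i=r$ and $Q_i=(-1)^{r(r-1)/2}H_r$. This proves item 1. Note that $Q_i=x_i$ when $r_i=1$.

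At the origin, the Jacobian of $(x_{i+1}-Q_i)_{i<N}$ with respect to $x_2,\dots,x_N$ is triangular with unit diagonal. The implicit function theorem gives an analytic solution $\psi=O(t)$ with $\psi_1=t$.

We estimate it by descending induction on $i<N$. Suppose that $\psi_l=O(|\psi_{i+1}|)$ for all $l>i$. If $r_i=1$, then $\psi_{i+1}=\psi_i$. If $r_i\ge2$, item 1 and homogeneity give
$$\psi_{i+1}=\psi_i^{r_i}+O(|t\,\psi_{i+1}|).$$
In both cases $\psi_{i+1}=\psi_i^{r_i}(1+O(t))=O(|\psi_i|)$, so the induction continues. Item 2 follows.

By Lagrange interpolation, $z=(1,\dots,1)$ corresponds to $(w_{b-1},\dots,w_0)=(1,0,\dots,0)$. For each $j$ and small $t>0$, the coordinate $w_{b-1}$ is positive along the arc, and the others are $o(w_{b-1})$. Hence $z_k\sim w_{b-1}$, which proves item 3. ∎

Item 1 has two consequences. By descending induction, for any $\lambda\ne0$,
$$Q_N(x)=0\ \text{ and }\ x_{i+1}=\lambda Q_i(x)\text{ for all }i<N\quad\Longrightarrow\quad x=0.\tag{5.1}$$
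Since $\mu_i$ is non-decreasing, we also have, for $0<\tau\le1$,
$$|x_l|\le\tau^{\mu_l}\text{ for all }l\quad\Longrightarrow\quad Q_i(x)=O(\tau^{\mu_{i+1}}).\tag{5.2}$$

### 5.3. Squaring the order

Stability compares two parameters. The next construction runs the chain through the first parameter and then continues it through the second.

**Lemma 5.4.** *Let $K\ge4$ and $\beta=((K-2)!)^{2s}+1$, and let $B\subset(\mathbb R^s)^K$ be bounded. There are a multi-affine map $F$, injective on $B$, and points $\xi^\pm(t)=O(t)$, defined for small $t>0$, such that*
$$\xi^+_{1,1}=t,\qquad\xi^-_{1,1}=0,\qquad F(\xi^+)-F(\xi^-)=O(t^\beta).$$

*Proof.* It suffices to obtain injectivity near $0$. We can then replace $F$ by $F(\varepsilon\,\cdot)$ and $\xi^\pm(t)$ by $\xi^\pm(\varepsilon t)/\varepsilon$.

Set $u=\xi_{1,1}$ and $v=\xi_{2,1}$, and let $\zeta$ collect the other coordinates of the first two layers. Apply Lemma 5.3 to the remaining $b=K-2$ layers, so that $D\ge2$. Put $\mathbf Q=(1,Q_1,\dots,Q_{N-1})$. The components of $F$ are
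$$\zeta,\qquad u+v,\qquad uv,\qquad uv\,x,\tag{5.3}$$
$$x-u\,\mathbf Q(x),\tag{5.4}$$
$$uQ_N(x)+vx_1,\qquad v\big(x_{i+1}-Q_i(x)\big)\ \ (i<N),\qquad vQ_N(x).\tag{5.5}$$
All of them are multi-affine.

*Injectivity.* Suppose that $F$ takes the same value at $(u,v,\zeta,x)$ and $(u',v',\zeta',y)$, both near $0$. By (5.3), $\zeta=\zeta'$, and $(u',v')$ equals $(u,v)$ or $(v,u)$. In the first case, (5.4) gives $x-y=u(\mathbf Q(x)-\mathbf Q(y))$, so $x=y$ because $u$ is small.

It remains to exclude $(u',v')=(v,u)$ with $u\ne v$. If $uv\ne0$, then (5.3) gives $x=y$, and the first coordinate of (5.4) gives $u=v$. So $uv=0$. Exchanging the two points if necessary, we have $(u,v)=(t,0)$ and $(u',v')=(0,t)$ with $t\ne0$. Equality of (5.4) and (5.5) then reads
$$x=y+t\,\mathbf Q(x),\qquad y_1=Q_N(x),\qquad y_{i+1}=Q_i(y)\ \ (i<N),\tag{5.6}$$
together with $Q_N(y)=0$.

By (5.1) with $\lambda=1$, we get $y=0$. By (5.1) with $\lambda=t$, we then get $x=0$. This contradicts $x_1=y_1+t$.

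*Two points with close images.* Let $t>0$ be small and $\tau=2t$. On the box $\{|x_i|\le\tau^{\mu_i}\text{ for all }i\}$, consider the map
$$x\longmapsto\psi(Q_N(x))+t\,\mathbf Q(x).$$
By (5.2), $Q_N(x)=O(\tau^D)$. The first coordinate of the image is therefore $\tau/2+O(\tau^D)$. For $i\ge2$, the $i$th coordinate is $O(\tau^{D\mu_i})+O(\tau^{1+\mu_i})$. Since $D\ge2$, the box is mapped into itself for small $t$, and Brouwer's theorem gives a fixed point $x$.

With $y=\psi(Q_N(x))$, the equations (5.6) hold. Set $\xi^+=(t,0,0,x)$ and $\xi^-=(0,t,0,y)$. Their images differ only in the last component of (5.5), and this difference is
$$t\,Q_N(y)=O(t\,|y_1|^D)=O(t^{1+D^2}).\qquad∎$$

### 5.4. Non-negative parameters

*Proof of Theorem 5.1, item 1.* Let $\ell(h)=h_0+\dots+h_s$ and
$$Rh=\big(\ell(h),\ h_1-\ell(h)/S,\ \dots,\ h_s-\ell(h)/S\big).$$
This invertible linear map sends $\mathbb R_+^S$ onto $\{\lambda(1,z):\lambda\ge0,\ z\in Z\}$, where $Z$ is a bounded neighborhood of $0$ in $\mathbb R^s$.

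Apply Lemma 5.4 with $B=Z^K$, and set $\mathcal A=\widehat{(1,F)}\circ R^{\otimes K}$. For a tensor $T$ of the model, $R^{\otimes K}T=\lambda\widehat P(\xi)$ with $\xi\in B$, and $\mathcal AT=(\lambda,\lambda F(\xi))$. This determines $T$, so the network is identifiable.

For small $t$, the tensors $(R^{\otimes K})^{-1}\widehat P(\xi^\pm(t))$ belong to the model. By (3.4), the order is at least $\beta$. ∎

### 5.5. Unconstrained parameters

We must now separate parameters that are far from the origin of the affine chart, including those at infinity. The outputs added for this purpose will vanish at the two points with close images.

*Proof of Theorem 5.1, item 2.* Set $L=\lceil\log_2K\rceil$, $q=2^S$ and $m=4Lq$, so that $K=K'+2m$. Let $\xi$ denote the affine coordinates of the first $K'$ layers. Let $\omega\in\mathbb R^m$ collect the first affine coordinate of each of the next $m$ layers, and define $\omega'\in\mathbb R^m$ likewise from the last $m$ layers. Let $\zeta$ collect the remaining coordinates.

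*Step 1: separating sets of layers.* For each of the $L$ binary positions and each digit, consider the set of layers $k$ such that $k-1$ has this digit at this position. List every such set twice, obtaining $J_1,\dots,J_{4L}$.

Split the layers carrying $\omega$ into disjoint groups $I_1,\dots,I_{4L}$ of size $q$, and write $\omega=(\omega^{(a)})_a$ accordingly. Set $B_a=J_a\cup I_a$. Each layer lies in at most one $I_a$, and each $J_a$ occurs twice. Therefore
$$\text{for all }k\ne l,\text{ there is }a\text{ with }k\in B_a\text{ and }l\notin B_a.\tag{5.7}$$

*Step 2: outputs that detect far layers.* We use the classical Clifford matrices of size $q$,
$$\Gamma_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes j}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(s-j)},\qquad 0\le j\le s.$$
They are symmetric, anticommute and square to the identity. Hence $\Gamma(h)=\sum_jh_j\Gamma_j$ multiplies norms by $\|h\|$. Fix a unit vector $e\in\mathbb R^q$ and set
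$$\nu_a(\mathbf h)=\Big(\prod_{k\in B_a}\Gamma(\mathbf h_k)\Big)e,$$
with the factors in increasing order of $k$. Then $\|\nu_a(\mathbf h)\|=\prod_{k\in B_a}\|\mathbf h_k\|$.

In the affine chart, define
$$E_a=\nu_a-\nu_a(0)-\varepsilon\,\omega^{(a)},$$
where $\varepsilon\in(0,1/2)$ is not an eigenvalue of the $m\times m$ Jacobian of $(\nu_a)_a$ with respect to $\omega$ at $0$. Homogenize $E_a$ into a multilinear map of $(\mathbf h_k)_{k\in B_a}$. The homogenization of $\omega^{(a)}$ consists of distinct entries of $\bigotimes_{k\in B_a}\mathbf h_k$. For layers of unit norm, it follows that
$$\|E_a(\mathbf h)\|\ge1-\prod_{k\in B_a}|\mathbf h_{k,0}|-\varepsilon.$$
Call the layer $k$ *far* if $|\mathbf h_{k,0}|\le\|\mathbf h_k\|/2$. For $\mathbf h\in\mathbb R_*^{K\times S}$, we have shown that
$$E_a(\mathbf h)\ne0\quad\text{whenever }B_a\text{ contains a far layer}.\tag{5.8}$$

By the choice of $\varepsilon$, the implicit function theorem gives a smooth map $\Omega(\xi,\omega')$, defined near $0$, such that all the $E_a$ vanish when $\omega=\Omega(\xi,\omega')$ and $\zeta=0$. Fix $r>0$ such that $\Omega$ is Lipschitz on $\{\|\xi\|\le r,\ \|\omega'\|\le r\}$.

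*Step 3: the network.* Apply Lemma 5.4 to the first $K'$ layers, with $B=\{\max_k\|\xi_k\|\le2\}$. This gives $F$, $\xi^\pm$ and $\beta=((K'-2)!)^{2s}+1$. For a constant $\Lambda>0$ chosen in Step 5, set
$$G=\big(1,\ F(\xi),\ \omega-\Lambda\,\xi_{1,1}\,\omega',\ \omega',\ \zeta\big).$$
The map $G$ is multi-affine, and it is injective on $\{\xi\in B\}$. Define $\mathcal A$ by
$$\mathcal AP(\mathbf h)=\Big(\widehat G(P(\mathbf h)),\ \ \Big(E_a(\mathbf h)\otimes\bigotimes_{l\notin B_a}\mathbf h_l\Big)_{a\le4L}\Big).$$

*Step 4: identifiability.* No tensor of rank one lies in $\operatorname{Ker}\mathcal A$. If it has a far layer, this follows from (5.8). Otherwise its first output $\prod_k\mathbf h_{k,0}$ is non-zero.

Now suppose that $\mathcal AP(\mathbf h)=\mathcal AP(\mathbf g)$, with both tensors non-zero. Assume first that one of the parameters, say $\mathbf h$, has a far layer $k$. For each $l\ne k$, choose $a$ as in (5.7). The corresponding output is non-zero by (5.8), so $\mathbf g_l$ is proportional to $\mathbf h_l$. Thus $P(\mathbf h)-P(\mathbf g)$ has rank at most one. Since it lies in $\operatorname{Ker}\mathcal A$, it is zero.

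If neither parameter has a far layer, both tensors are multiples of points of the affine chart with $\xi\in B$. The first component of $\widehat G$ determines the multiple, and the injectivity of $G$ determines the point.

*Step 5: the order.* We have $\|\xi^+-\xi^-\|=O(t)$ and $\Omega$ is Lipschitz. We can therefore choose $\Lambda$, independent of $t$, such that
$$\omega'\longmapsto\frac{\Omega(\xi^+,\omega')-\Omega(\xi^-,\omega')}{\Lambda t}$$
maps the closed ball of radius $r$ into itself for all small $t$. Let $\omega'$ be a fixed point, and consider the two points
$$\big(\xi^\pm,\ \omega=\Omega(\xi^\pm,\omega'),\ \omega',\ \zeta=0\big).$$
All the $E_a$ vanish at both points. Since $\xi^+_{1,1}=t$ and $\xi^-_{1,1}=0$, all the components of $G$ other than $F$ agree. The associated tensors are bounded, their distance is at least $t$, and their outputs differ by $O(t^\beta)$. We conclude by (3.4). ∎

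*Proof of Theorem 5.1, item 3.* Let $3b\le K$, $V=(\mathbb R^S)^{\otimes b}$ and $T_0=e_0^{\otimes b}$. Let $\Sigma\subset V$ be the set of tensors of rank at most one. Suppose that a linear map $G$ on $V\otimes V$ has the following two properties.

- For $T\in\Sigma$, we have $G(T\otimes T)=0$ if and only if $T\in\mathbb RT_0$.
- There are $T(t)\in\Sigma$, tending to $T_0$ as $t\downarrow0$, with $\operatorname{dist}(T(t),\mathbb RT_0)\ge ct$ and $G(T(t)\otimes T(t))=O(t^\beta)$.

We claim that $\alpha_{\mathbb R}(K,S)\ge\beta$. On $V^{\otimes3}$, define
$$\mathcal AU=\big(U-\operatorname{Sym}U,\ (G\otimes I)U,\ \langle U,T_0^{\otimes3}\rangle\big),$$
where $\operatorname{Sym}$ averages over the permutations of the three copies of $V$. Let
$$U=A_1\otimes A_2\otimes A_3-B_1\otimes B_2\otimes B_3\in\operatorname{Ker}\mathcal A,\qquad A_i,B_i\in\Sigma.$$
Then $U$ is symmetric. We show that it is a multiple of $T_0^{\otimes3}$, so that the third output forces $U=0$.

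If one of the two terms vanishes, or if $A_i$ and $B_i$ are proportional for every $i$, then $U=\lambda T^{\otimes3}$ with $T\in\Sigma$. The second output gives the assertion.

Otherwise, by symmetry, we may assume that $A_3$ and $B_3$ are independent. Contracting the third factor with dual linear forms shows that $A_1\otimes A_2$ and $B_1\otimes B_2$ are symmetric and lie in $\operatorname{Ker}G$. Both are therefore multiples of $T_0\otimes T_0$, and the symmetry of $U$ gives the assertion.

The network is thus identifiable. Applying (3.4) to $T(t)^{\otimes3}$ and $\langle T(t),T_0\rangle^3T_0^{\otimes3}$ shows that its order is at least $\beta$. If $K>3b$, replace $\mathcal A$ by $\mathcal A\otimes I$. Identifiability is then checked slice by slice, and we tensor the two test tensors with $e_0^{\otimes(K-3b)}$. This proves the claim.

For $b=1$, take
$$G(h\otimes h)=\big((h_0h_{j+1}-h_j^2)_{1\le j<s},\ h_s^2\big),\qquad T(t)=(1,t,t^2,t^4,\dots,t^{2^{s-1}}).$$
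Both properties hold, with $\beta=2^s$.

For $b=\lfloor K/3\rfloor$, use Lemma 5.3 with $\xi_{k,j}=\mathbf h_{k,j}^2/\|\mathbf h_k\|^2$, and set
$$G\big(P(\mathbf h)\otimes P(\mathbf h)\big)=\prod_k\|\mathbf h_k\|^2\cdot\Big(\big(x_{i+1}-Q_i(x)\big)_{i<N},\ Q_N(x)\Big).$$
The right side is a quadratic form in each layer, so such a linear map $G$ exists. The first property follows from (5.1). By item 3 of Lemma 5.3, we can choose unit vectors $\mathbf h_k$ with non-negative entries such that $x=\psi(t^2)$. Then $\mathbf h_{1,1}\sim t$, and the second property holds with $\beta=2(b!)^s$. ∎

## 6. Application to a convolutional linear network

The test of [13] rejects an unconstrained convolutional network when the product of its layers, evaluated at all-ones kernels, has an entry outside $\{0,1\}$. Constraints on the kernels can restore identifiability without restoring the deep-NSP. Theorem 4.2 then still provides a guarantee.

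Consider two circular convolutions on signals of length at least $3$, with kernels supported on $\{0,1\}$. The all-ones kernels have product $(1,2,1)$, so the test fails. Impose the polyhedral constraints
$$\mathbf h_{1,0}\ge\mathbf h_{1,1}\ge0,\qquad0\le\mathbf h_{2,0}\le\mathbf h_{2,1}.$$

**Proposition 6.1.** *On this model the network is identifiable, and its smallest order is $2$. In particular, the threshold in item 1 of Theorem 4.3 is optimal.*

*Proof.* For $T=P(\mathbf h)$, the output is, up to a fixed injective linear map, the kernel $(T_{00},\,T_{01}+T_{10},\,T_{11})$. The missing coordinate is $w=T_{01}-T_{10}$. It is non-negative on the model, and
$$w^2=(T_{01}+T_{10})^2-4T_{00}T_{11}.$$
For $\|T\|,\|T'\|\le1$, it follows that
$$|w-w'|^2\le|w^2-w'^2|=O(\|\mathcal A(T-T')\|).$$
This proves (3.3) with $\alpha=2$.

For $\mathbf h_1=(1+t,1-t)$ and $\mathbf h_2=(1-t,1+t)$, we have $w=4t$, while the output kernel is $(1-t^2,\,2+2t^2,\,1-t^2)$. Comparing with $t=0$ in (3.4) excludes smaller orders. ∎
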